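\documentclass[a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pc}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\WW}{\mathbb W}
\newcommand{\D}{\mathbb D}
\newcommand{\A}{\mathbb A}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\mathsf d}
\newcommand{\lawad}{\mathcal L^{\mathrm{ad}}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\diam}{\operatorname{diam}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
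\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Brownian Motion on Wasserstein Space and Dimension Eight]
{Brownian Motion on $(\Pc_2(\ldots\Pc_2(H)\ldots),\W_2,\Lambda)$ and the Critical Dimension Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Brenier theorem of Beiglb\"ock, Pammer and Schrott on $\Pc_2^N(H)$, Lebesgue measure is replaced by a probability $\Lambda$; for $N=1$ this is the law of the Brownian occupation measure. We ask which diffusion the Cheeger energy of $\Lambda$ generates, and find a phase transition. For $N=1$ the diffusion is the occupation measure of the stochastic heat equation if and only if $\dim H\ge 8$. In these dimensions, and for every $N$, the adapted Lions lift maps the Wasserstein Sobolev space onto the entire Gaussian Sobolev space. For $N=1$ and $\dim H\le7$, reversal of Brownian loops prevents this.

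We also decide for all $N$ and $H$ when $\W_2$ can be recovered from the Cheeger energy: the Sobolev-to-Lipschitz property and Varadhan's formula hold if and only if $N=1$ and $\dim H\le 7$.

\medskip
\noindent\emph{keywords: iterated Wasserstein space, Lions lift, occupation measure, Cheeger energy, random string, Varadhan's formula.}
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $(\X,\dd)$ be a Polish metric space with a Borel probability $\Lambda$, and write $\lip\phi(x)=\limsup_{y\to x}|\phi(y)-\phi(x)|/\dd(x,y)$ for the slope of a function. We call $G$ a relaxed slope of $\phi\in L_2(\Lambda)$ if there are bounded Lipschitz functions $\phi_n$ with $\phi_n\to\phi$ and $\lip\phi_n\rightharpoonup G$ in $L_2(\Lambda)$. The functions which have a relaxed slope form the Sobolev space $H^{1,2}(\Lambda)$. The relaxed slope of least norm is denoted by $|D\phi|$, and
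\[
\Ch(\phi)=\int|D\phi|^2\,d\Lambda
\]
is the Cheeger energy \cite{Ch99,AGS14}. If $\Ch$ is quadratic, it generates a stationary reversible Markov process $(M_t)_{t\ge0}$, the \emph{Brownian motion} of $(\X,\dd,\Lambda)$. We identify processes with the same finite dimensional distributions.

We are interested in the spaces $\X=\Pc_2^N(H)=\Pc_2(\ldots\Pc_2(H)\ldots)$ with the iterated distance $\W_2$, where $H\neq\{0\}$ is a separable Hilbert space. Beiglb\"ock, Pammer and Schrott \cite{BPS} found a probability $\Lambda$ on $\Pc_2^N(H)$ which can stand in for Lebesgue measure in Brenier's theorem. For $N=1$ it is the law of the occupation measure $B_\#\lambda$. Here $\lambda$ is Lebesgue measure on $[0,1]$ and $B$ is an $H$-valued Wiener process with injective trace class covariance $Q$, for instance standard Brownian motion in $\R^d$. If $\Lambda$ is to serve as a volume, one would like to know its Brownian motion.

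There is an obvious candidate. The Brownian motion of Wiener measure on $L_2([0,1];H)$ is the \emph{random string} \cite{Fu83}, that is, the stationary solution of
\begin{equation}\label{eq:SHE}
\partial_tU=Q^{-1}\partial_u^2U+\sqrt2\,\xi,\qquad U_t(0)=0=\partial_uU_t(1),
\end{equation}
where $\xi$ is space-time white noise. Its occupation measure $(U_t)_\#\lambda$ has law $\Lambda$ at all times. Whether this is the right process depends on the dimension.

\begin{theorem}[Critical dimension]\label{thm:main}
The Brownian motion of $(\Pc_2(H),\W_2,\Lambda)$ is the occupation measure of the random string if and only if $\dim H\ge8$. Its spectral gap equals $\pi^2/(4\|Q\|)$ if $\dim H\ge 8$, and is strictly larger if $\dim H\le7$.
\end{theorem}

Already from dimension four on, a Brownian path can be read off from its occupation measure. This leaves four dimensions in which two natural dynamics exist side by side.

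\begin{corollary}\label{cor:two}
If $4\le\dim H\le7$, then $(M_t)$ and $((U_t)_\#\lambda)$ are different $\Lambda$-reversible Markov processes on $\Pc_2(H)$ whose Dirichlet forms agree on all bounded Lipschitz functions.
\end{corollary}

The closest earlier results are those of Ren--Wang \cite{RW24}, who construct Dirichlet forms for images of Gaussian measures on $\Pc_2(\R^d)$, and of Dello Schiavo \cite{DS24}, who identifies the Brownian motion for a class of reference measures carried by atomic probabilities. The number eight is known from the work of Mueller--Tribe \cite{MT02}: a random string in $\R^d$ touches itself at some time if and only if $d<8$. We return to these papers in Section~\ref{sec:lit}.

\subsection{Sobolev functions and the adapted Lions lift}

Put $E_N=L_2([0,1]^N;H)$ and $E_0=\Pc_2^0(H)=H$. For $X\in E_N$ we write $X_u=X(u,\cdot)\in E_{N-1}$. The adapted law $\lawad:E_N\to\Pc_2^N(H)$ of \cite{BPS} is the identity for $N=0$ and is given recursively by
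\[
\lawad(X)=\big(u\mapsto\lawad(X_u)\big)_\#\lambda .
\]
The adapted Lions lift of a function $\phi$ on $\Pc_2^N(H)$ is $\overline\phi=\phi\circ\lawad$. Functions of this form will be called \emph{invariant}. Let $\WW=\WW_N$ be the law on $E_N$ of the $N$-parameter Brownian sheet $B$ with covariance $Q$. This is a Gaussian measure of full support, and the reference measure of \cite{BPS} is $\Lambda=\lawad_\#\WW$.

We denote by $\D=\D_N$ the Gaussian Sobolev space with norm
\[
\|F\|_\D^2=\int F^2+\|\nabla F\|^2\,d\WW ,
\]
where gradient and norm are those of $E_N$, not of the Cameron--Martin space. We shall see that the lift always embeds $H^{1,2}(\Lambda)$ isometrically into $\D$. In high dimension the image does not retain any invariance.

\begin{theorem}[Sobolev space on the lift]\label{thm:iso}
Let $\dim H\ge8$ and $N\ge1$. Then $\phi\mapsto\overline\phi$ maps $H^{1,2}(\Lambda)$ onto $\D$, and $|D\phi|\circ\lawad=\|\nabla\overline\phi\|$ almost surely.
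\end{theorem}

\subsection{Sobolev-to-Lipschitz property and Varadhan's formula}

On a Riemannian manifold, the distance can be recovered from the energy and from the short time behaviour of Brownian motion. The next theorem settles this question for all the measures $\Lambda$. For Borel sets $A,A'$ we write $\W_2(A,A')$ for the essential infimum of $\W_2$ on $A\times A'$ with respect to $\Lambda\otimes\Lambda$.

\begin{theorem}[Recovering $\W_2$]\label{thm:StL}
For $N\ge1$ the following are equivalent:
\begin{enumerate}
\item $N=1$ and $\dim H\le7$.
\item Every $\phi\in H^{1,2}(\Lambda)$ with $|D\phi|\le1$ has a $1$-Lipschitz version.
\item Every $\phi\in H^{1,2}(\Lambda)$ with $|D\phi|\le1$ has a continuous version.
\item For all Borel sets $A,A'\subseteq\Pc_2^N(H)$ of positive measure,
\[
\lim_{t\searrow0}4t\log\P(M_0\in A,\,M_t\in A')=-\W_2(A,A')^2 .
\]
\end{enumerate}
\end{theorem}

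The following heuristic explains the threshold for $N=1$, $H=\R^d$. If a path has a loop, then running through the loop backwards does not change the occupation measure. A Brownian path in dimension $d>4$ comes within distance $\rho$ of closing a macroscopic loop with probability about $\rho^{d-4}$. To close the loop one moves mass $\rho^2$ over distance $\rho$, a displacement of size $\rho^2$ in $L_2$. Thus a given function can be made insensitive to the orientation of such loops at an energy cost of
\[
\rho^{d-4}\cdot(\rho^{-2})^2=\rho^{d-8}.
\]
For $d\le7$ this cost explodes. We prove a trace inequality on the paths with a loop, and it follows that invariance under loop reversal survives Sobolev limits. For $d\ge8$ we show that integrals along an initial segment of the path are Lipschitz functions of the occupation measure, outside an exceptional set. In dimension eight the bound for this set is just small enough to conclude.

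\subsection{Related literature}\label{sec:lit}

Von Renesse--Sturm \cite{vRS09} constructed a diffusion on $\Pc_2([0,1])$ which has intrinsic metric $\W_2$ and satisfies Varadhan's formula. See Sturm \cite{St24} for a construction over closed manifolds, and Delarue--Hammersley \cite{DH} for a diffusion on $\Pc_2(\R)$ obtained by rearranging the stochastic heat equation. Fornasier--Savar\'e--Sodini \cite{FSS23} proved that the Cheeger energy on $\Pc_2(H)$ is quadratic for every finite reference measure and that cylinder functions are dense in energy. For $N=1$, our preparatory Proposition~\ref{prop:lift} can also be derived from their work.

Pinzi--Savar\'e \cite{PS25} solved the Monge problem on $\Pc_2(H)$ independently of \cite{BPS}, and suggested studying the Dirichlet forms of laws generated by Gaussian measures. In our notation, the form of Ren--Wang \cite{RW24} has domain $\{\phi:\overline\phi\in\D\}$; they prove a logarithmic Sobolev inequality and discreteness of the spectrum. Our results show that for $\Lambda$ this form equals the Cheeger energy if $d\ge8$ and is a proper extension of it if $4\le d\le7$. In the setting of \cite{DS24}, the Brownian motion is a system of independent particles which never collide, and Varadhan's formula fails if the particle masses are random. In that case the process is not ergodic. The failure in Theorem~\ref{thm:StL} occurs despite a spectral gap.

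Several of our tools are borrowed. Section~\ref{sec:low} uses a second moment computation of the kind familiar from hitting problems such as \cite{MT02}. Section~\ref{sec:cut} uses Lipschitz truncation \cite{AF84,Ha96}, with a logarithmic loss as in Zhikov's work on weighted Sobolev spaces \cite{Zh13}, and a recursion over scales known from continuum percolation \cite{Go08}. We do not use the theorem of \cite{MT02}. It concerns capacities in $\D$, whereas we have to approximate by invariant functions.

\subsection{Organization of the paper}

Section~\ref{sec:lift} identifies $H^{1,2}(\Lambda)$ with a closed subspace $\A$ of $\D$. Section~\ref{sec:low} shows that Lipschitz elements of $\A$ are invariant if $N=1$ and $\dim H\le7$. Section~\ref{sec:cut} constructs Lipschitz elements which are not invariant in all other cases. Section~\ref{sec:proofs} deduces the results stated above. Two technical lemmas are proved in the appendix. We leave open whether Theorem~\ref{thm:iso} extends to some dimensions below eight when $N\ge2$.

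\section{The Lions lift of Sobolev functions}\label{sec:lift}

\subsection{Recap on the adapted law and Gaussian Sobolev spaces}

By \cite[Proposition 6.2 and Lemma 6.5]{BPS}, the map $\lawad$ is onto and
\begin{equation}\label{eq:quot}
\W_2(\lawad(X),P)=\inf\{\|X-Y\|:\lawad(Y)=P\},\qquad X\in E_N,\ P\in\Pc_2^N(H).
\end{equation}
Hence $\phi$ and $\overline\phi$ have the same Lipschitz constant, and $\lip\overline\phi=(\lip\phi)\circ\lawad$.

A function on $E_N$ is \emph{cylindrical} if it is a $C_b^\infty$ function of finitely many continuous linear functionals. The space $\D$ is the completion of these functions. Let $(e_k)$ be an orthonormal basis of eigenvectors of the covariance of $\WW$, with eigenvalues $c_k>0$. We use the following standard facts; see \cite[Chapter 10]{DP06} for background.
\begin{itemize}
\item[(D1)] A Lipschitz function $F$ belongs to $\D$ and satisfies $\|\nabla F\|\le\lip F$ a.s. If $F$ is also Fr\'echet differentiable, then $\nabla F$ is its Fr\'echet gradient. Moreover, $\nabla F=0$ a.s.\ on $\{F=0\}$.
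\item[(D2)] If $F\in\D$ and $\|\nabla F\|\le1$ a.s., then $F$ has a $1$-Lipschitz version.
\item[(D3)] The form $\int\|\nabla F\|^2d\WW$ generates the process $U_t=\sum_k\sqrt{c_k}\,Z_k(t/c_k)\,e_k$, where the $Z_k$ are independent centred Gaussian processes with covariance $e^{-|t-t'|}$. Its generator $\mathsf L$ has compact resolvent and spectral gap $1/\max_kc_k$. The corresponding eigenspace is spanned by the functions $\langle\cdot,e_k\rangle$ with maximal $c_k$.
\end{itemize}
To see (D2), note that the conditional expectation of $F$ given the first $n$ coordinates is a $1$-Lipschitz function of these coordinates. These functions converge a.s., hence on a dense set, hence everywhere. For $N=1$ the process in (D3) is \eqref{eq:SHE}, solved mode by mode.

\subsection{The invariant subspace}

\begin{definition}
$\A=\A_N$ is the closure in $\D$ of the space of bounded invariant Lipschitz functions.
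\end{definition}

Every element of $\A$ agrees a.s.\ with the lift of some $\phi\in L_2(\Lambda)$. Since closed subspaces of $\D$ are weakly closed, we have:
\begin{equation}\label{eq:weak}
\text{a closed subspace of $\D$ contains the $L_2(\WW)$-limits of its $\D$-bounded sequences.}
\end{equation}
In particular it contains pointwise limits of its uniformly Lipschitz sequences. It also follows that $f(F_1,\dots,F_k)\in\A$ whenever $F_1,\dots,F_k\in\A$ and $f\in C_b^\infty(\R^k)$.

\begin{proposition}\label{prop:lift}
A function $\phi\in L_2(\Lambda)$ belongs to $H^{1,2}(\Lambda)$ if and only if $\overline\phi\in\A$. In this case $|D\phi|\circ\lawad=\|\nabla\overline\phi\|$ a.s.
\end{proposition}

\begin{proof}
Let $\phi_n\to\phi$ and $\lip\phi_n\rightharpoonup G$, with $\phi_n$ bounded and Lipschitz. By (D1), $\|\nabla\overline\phi_n\|\le(\lip\phi_n)\circ\lawad$. Thus $\overline\phi_n\rightharpoonup\overline\phi$ in $\D$ and $\overline\phi\in\A$. Weak lower semicontinuity of $F\mapsto\int_A\|\nabla F\|\,d\WW$, for every Borel set $A$, gives $\|\nabla\overline\phi\|\le\overline G$ a.s.

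Conversely, let $\overline\phi\in\A$. By Lemma~\ref{lem:smooth} there are bounded Lipschitz functions $\phi_n$ whose lifts are Fr\'echet differentiable and converge to $\overline\phi$ in $\D$. Then $(\lip\phi_n)\circ\lawad=\|\nabla\overline\phi_n\|\to\|\nabla\overline\phi\|$ in $L_2(\WW)$. So $\phi$ has a relaxed slope with lift $\|\nabla\overline\phi\|$. By the first part it is the least one.
\end{proof}

Thus $\Ch$ is the restriction of the Gaussian form to $\A$. In particular it is a local and conservative Dirichlet form, and $(M_t)$ is defined for every $N$.

\section{Loop reversal in dimension at most seven}\label{sec:low}

In this section $N=1$ and $H=\R^d$ with $d\le7$. We choose coordinates in which $Q$ is diagonal, with entries $q_1,\dots,q_d$. Our goal is the following result.

\begin{theorem}\label{thm:rigid}
Every $L$-Lipschitz function $F\in\A$ is the lift of an $L$-Lipschitz function on $\Pc_2(H)$.
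\end{theorem}

For $0\le r<s\le1$ let $\theta_{r,s}$ be the map which reflects $[r,s]$ and fixes the rest of $[0,1]$. Let $\ell_{r,s}$ be $0$ on $[0,r]$, $1$ on $[s,1]$ and affine in between, and put
\[
B^{r,s}=B-(B_s-B_r)\,\ell_{r,s}.
\]
This process is independent of $B_s-B_r$. It is a Wiener process with an independent Brownian bridge inserted on $[r,s]$. The bridge is symmetric under time reversal, so
\begin{equation}\label{eq:rev}
B^{r,s}\circ\theta_{r,s}\sim B^{r,s}.
\end{equation}
The laws of the $B^{r,s}$ are singular with respect to $\WW$, but their average is controlled by the Sobolev norm.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $I,J\subseteq(0,1)$ be compact intervals with $\max I<\min J$. There is $C$ such that for all Lipschitz $F:E_1\to\R$,
\[
\iint_{I\times J}\E|F(B^{r,s})|\,dr\,ds\le C\|F\|_\D .
\]
\end{lemma}

\begin{proof}
The constants $c,C>0$ depend only on $I,J,Q$. Let $r,r'\in I$, $s,s'\in J$ and $t>0$. We first show that $(U_0(s)-U_0(r),\,U_t(s')-U_t(r'))$ has a density on $\R^{2d}$ bounded by
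\begin{equation}\label{eq:dens}
C\big(\sqrt{t\wedge1}+|r-r'|+|s-s'|\big)^{-d/2}.
\end{equation}
The coordinates of $U$ are independent, and $q_i$ only rescales space and time. So we may take $d=1$ and $Q=1$ in this step. With $\kappa_k=(k-\frac12)\pi$ we have
\[
U_t(u)=\sum_{k\ge1}Z_k(\kappa_k^2t)\int_0^u\sqrt2\cos(\kappa_kv)\,dv .
\]
Let $S_t$ be the operator on $L_2([0,1])$ which multiplies $\cos(\kappa_k\cdot)$ by $e^{-\kappa_k^2t}$. It is the transition operator of $|x+\sqrt2\,b_t|$ killed at $1$, where $b$ is a standard Brownian motion. For $f=1_{[r,s]}$ and $f'=1_{[r',s']}$, the covariance matrix of our pair has determinant
\[
\Delta=\|f\|^2\|f'\|^2-\langle f,S_tf'\rangle^2 .
\]
We have
\begin{equation}\label{eq:heat}
c\sqrt{t\wedge1}\le\int_r^s\P(x+\sqrt2\,b_t>s)\,dx\le\langle f,(1-S_t)f\rangle\le C\sum_k\frac{1\wedge\kappa_k^2t}{\kappa_k^2}\le C\sqrt t ,
\end{equation}
and likewise for $f'$. The Cauchy--Schwarz inequality for $S_t$ gives $\langle f,S_tf'\rangle^2\le\langle f,S_tf\rangle\|f'\|^2$, so $\Delta\ge c\sqrt{t\wedge1}$ by \eqref{eq:heat}. The Cauchy--Schwarz inequality for $1-S_t$ gives $|\langle f,(1-S_t)f'\rangle|\le C\sqrt t$, so
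\[
\Delta\ge\|f\|^2\|f'\|^2-\langle f,f'\rangle^2-C\sqrt t\ge\langle f,f'\rangle\big(|r-r'|+|s-s'|\big)-C\sqrt t .
\]
As $\langle f,f'\rangle\ge\min J-\max I$, the two bounds together yield $\Delta\ge c(\sqrt{t\wedge1}+|r-r'|+|s-s'|)$. This proves \eqref{eq:dens}.

Let $g_\eta$ be the centred Gaussian density on $\R^d$ with covariance $\eta\,\mathrm{id}$, and put
\[
h_\eta(X)=\iint_{I\times J}g_\eta(X_s-X_r)\,dr\,ds .
\]
By \eqref{eq:dens} and the substitution $t=z^2$,
\[
\langle h_\eta,(1-\mathsf L)^{-1}h_\eta\rangle=\int_0^\infty e^{-t}\,\E[h_\eta(U_0)h_\eta(U_t)]\,dt
\le C+C\int_{[0,1]^3}\frac{z\,dx\,dy\,dz}{(x+y+z)^{d/2}} .
\]
The last integral is finite precisely when $d<8$. Therefore
\[
\int|F|\,h_\eta\,d\WW\le\big\||F|\big\|_\D\,\langle h_\eta,(1-\mathsf L)^{-1}h_\eta\rangle^{1/2}\le C\|F\|_\D
\]
for all $\eta$. If $p_u$ denotes the density of $B_u$, the left-hand side equals
\[
\iint_{I\times J}\int_{\R^d}g_\eta(x)\,p_{s-r}(x)\,\E|F(B^{r,s}+x\,\ell_{r,s})|\,dx\,dr\,ds .
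\]
We let $\eta\searrow0$ and conclude by Fatou's lemma, since $p_{s-r}(0)\ge p_1(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Choose invariant Lipschitz functions $F_n\to F$ in $\D$. They satisfy $F_n(X\circ\theta_{r,s})=F_n(X)$ for every $X$. By \eqref{eq:rev} and Lemma~\ref{lem:trace},
\[
\iint_{I\times J}\E\big|F(B^{r,s})-F(B^{r,s}\circ\theta_{r,s})\big|\,dr\,ds\le2C\|F-F_n\|_\D\to0 .
\]
As $I,J$ are arbitrary, the integrand vanishes for almost all $r<s$. The Cameron--Martin space of $B^{r,s}$ consists of the $H^1$-paths $h$ with $h_0=0$ and $h_r=h_s$. These are dense in $E_1$, so $B^{r,s}$ has full support. By continuity of $F$, for almost all $r<s$ we have
\[
F(X)=F(X\circ\theta_{r,s})\quad\text{for all }X\in E_1 .
\]
The map $(r,s)\mapsto X\circ\theta_{r,s}$ is continuous in $E_1$, so this holds for all $0\le r<s\le1$.

The exchange of two adjacent intervals is a product of three reflections. Hence $F$ is unchanged by permutations of the intervals $[\frac{i-1}n,\frac in)$, $i\le n$. Let $X,Y$ be constant on these intervals. By Birkhoff's theorem, $\W_2(X_\#\lambda,Y_\#\lambda)$ is the minimum of $\|X-Y\circ\tau\|$ over such permutations $\tau$. So $|F(X)-F(Y)|\le L\,\W_2(X_\#\lambda,Y_\#\lambda)$, and this extends to all $X,Y\in E_1$ by approximation.
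\end{proof}

\section{Recovering initial segments from the occupation measure}\label{sec:cut}

Throughout this section we fix $a\in(0,1)$ and put $\epsilon_0=\min(a,1-a)/5$. Constants $c,C>0$ may depend on $a,N,Q$. We prove the following counterpart of Theorem~\ref{thm:rigid}.

\begin{theorem}\label{thm:cut}
Assume that $\dim H\ge8$ or $N\ge2$. For every bounded Lipschitz function $g$ on $\Pc_2^{N-1}(H)$, the space $\A_N$ contains
\[
F_{a,g}(X)=\int_0^ag(\lawad(X_u))\,du .
\]
\end{theorem}

By linearity we may assume that $g$ is $1$-Lipschitz with values in $[0,1]$. Then the same is true for $F_{a,g}$.

\subsection{Criterion for membership in $\A$}

\begin{lemma}\label{lem:trunc}
Let $F:E_N\to[0,1]$ be Lipschitz. Suppose that there are measurable sets $A_j$, $j\ge2$, with $\WW(A_j^c)\le C4^{-j}j\log j$ and
\begin{equation}\label{eq:hajlasz}
|F(X)-F(X')|\le C2^j\,\W_2(\lawad(X),\lawad(X')),\qquad X,X'\in A_j .
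\end{equation}
Then $F\in\A$.
\end{lemma}

\begin{proof}
By McShane's extension theorem there are $C2^j$-Lipschitz functions $\phi_j:\Pc_2^N(H)\to[0,1]$ with $\overline\phi_j=F$ on $A_j$. By (D1),
\[
|F-\overline\phi_j|+\|\nabla(F-\overline\phi_j)\|\le C2^j1_{A_j^c}\quad\text{a.s.}
\]
Put $\Sigma_m=\sum_{j=2}^m1/(j\log j)$ and $\alpha_j=1/(\Sigma_m\,j\log j)$, so that $\sum_{j=2}^m\alpha_j=1$. Then
\[
\Big\|F-\sum_{j=2}^m\alpha_j\overline\phi_j\Big\|_\D^2\le C\sum_{2\le j\le k\le m}\alpha_j\alpha_k2^{j+k}\,\WW(A_k^c)\le\frac C{\Sigma_m}\sum_{2\le j\le k\le m}\alpha_j2^{j-k}\le\frac{2C}{\Sigma_m}.
\]
Since $\Sigma_m\to\infty$, the claim follows.
\end{proof}

\subsection{A deterministic stability estimate}

Let $\gamma$ be a curve in a Polish metric space $(\X,\dd)$. A \emph{$\rho$-loop} of $\gamma$ is an interval $[s,t]$ with $\dd(\gamma_s,\gamma_t)\le\rho$. Its length is $t-s$.

\begin{definition}\label{def:good}
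Let $0<\beta\le\epsilon\le\epsilon_0$ and $0<\delta\le R\le\omega$. A continuous curve $\gamma:[0,1]\to\X$ is \emph{good} for these parameters if the following hold:
\begin{itemize}
\item[(G1)] $\dd(\gamma_s,\gamma_t)\le\delta$ whenever $|s-t|\le2\beta$.
\item[(G2)] $\diam\gamma(J)\le\omega$, where $J=[a-2\epsilon,a+3\epsilon]$.
\item[(G3)] There is $u\in[a,a+\epsilon]$ such that $\dd(\gamma_s,\gamma_u)\le R$ for every $4\delta$-loop $[s,t]\ni u$.
\item[(G4)] Every $6R$-loop has length at most $(1-a)/2$. If it meets $[a-\epsilon,a+2\epsilon]$, it has length at most $\epsilon$.
\end{itemize}
\end{definition}

By (G3), the past and the future of time $u$ come close to each other only in a small ball. A second curve with nearly the same occupation measure must pass through this ball, and (G4) ensures that it does so only during a short time interval.

\begin{lemma}\label{lem:det}
Let $\gamma,\gamma'$ be good curves with $\gamma_0=\gamma'_0$, and suppose that $w=\W_2(\gamma_\#\lambda,\gamma'_\#\lambda)$ satisfies $w^2\le\beta\delta^2$. Then for every $1$-Lipschitz $g:\X\to[0,1]$,
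\[
\Big|\int_0^ag(\gamma_s)\,ds-\int_0^ag(\gamma'_t)\,dt\Big|\le w+\beta+28\,\epsilon\min(1,\omega).
\]
\end{lemma}

\begin{proof}
By gluing, there is a coupling $\pi$ of $\lambda$ with itself such that $\int\dd(\gamma_s,\gamma'_t)^2\,d\pi(s,t)=w^2$. Call $(s,t)$ \emph{close} if $\dd(\gamma_s,\gamma'_t)\le\delta$. The pairs which are not close have $\pi$-mass at most $\beta$. Hence every interval of length $2\beta$ contains the first entry of a close pair, and also the second entry of one. By (G1), every point of either curve is within $2\delta$ of the other curve.

Take $u$ as in (G3) for $\gamma$, and consider the closed sets
\[
T_-=\{t:\dd(\gamma'_t,\gamma([0,u]))\le2\delta\},\qquad T_+=\{t:\dd(\gamma'_t,\gamma([u,1]))\le2\delta\}.
\]
They cover $[0,1]$, and they intersect because $\gamma_u$ is within $2\delta$ of $\gamma'$. If $t\in T_-\cap T_+$, then $\gamma'_t$ is within $2\delta$ of both ends of a $4\delta$-loop of $\gamma$ containing $u$. Thus
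\begin{equation}\label{eq:neck}
\dd(\gamma'_t,\gamma_u)\le R+2\delta\le3R,\qquad t\in T_-\cap T_+ .
\end{equation}
Let $t_1$ and $t_2$ be the least and the greatest element of $T_-\cap T_+$. Then $[t_1,t_2]$ is a $6R$-loop of $\gamma'$.

By connectedness, each of the intervals $[0,t_1)$ and $(t_2,1]$ lies in $T_-\setminus T_+$ or in $T_+\setminus T_-$. Since $0\in T_-$, we have $[0,t_1)\subseteq T_-\setminus T_+$. A close pair $(s,t)$ with $t\notin T_+$ has $s<u$, and one with $t\notin T_-$ has $s>u$. Comparing masses, we get
\begin{equation}\label{eq:mass}
\lambda(T_-\setminus T_+)\le u+\beta,\qquad\lambda(T_+\setminus T_-)\le1-u+\beta .
\end{equation}
If $(t_2,1]\subseteq T_-\setminus T_+$, then \eqref{eq:mass} gives $t_2-t_1\ge1-a-2\epsilon>(1-a)/2$, contrary to (G4). So $(t_2,1]\subseteq T_+\setminus T_-$. Now \eqref{eq:mass} gives $t_1\le u+\beta$ and $t_2\ge u-\beta$. Hence $[t_1,t_2]$ meets $[a-\epsilon,a+2\epsilon]$, and (G4) shows that $[t_1,t_2]\subseteq J$. It follows that
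\begin{equation}\label{eq:side}
1_{\{s<u\}}=1_{\{t<u\}}\quad\text{for every close pair $(s,t)$ with $t\notin J$.}
\end{equation}

We replace $g$ by $g-g(\gamma_u)$, which does not change the quantity to be estimated. Then $|g|\le1$. By (G2) and \eqref{eq:neck}, both $|g\circ\gamma|$ and $|g\circ\gamma'|$ are at most $\omega'=4\min(1,\omega)$ on $J$. Changing the upper limit of both integrals from $a$ to $u$ therefore costs at most $2\epsilon\omega'$. Finally,
\[
\int_0^ug(\gamma_s)\,ds-\int_0^ug(\gamma'_t)\,dt=\int\big(g(\gamma_s)-g(\gamma'_t)\big)1_{\{s<u\}}\,d\pi+\int g(\gamma'_t)\big(1_{\{s<u\}}-1_{\{t<u\}}\big)\,d\pi .
\]
The first term has modulus at most $w$. By \eqref{eq:side}, the second has modulus at most $\beta+5\epsilon\omega'$.
\end{proof}

From now on $(\X,\dd)=(\Pc_2^{N-1}(H),\W_2)$ and $\gamma_u=\lawad(B_u)$, so that $\lawad(B)=\gamma_\#\lambda$. The starting point $\gamma_0$ is deterministic, and $\dd(\gamma_s,\gamma_t)\le\|B_s-B_t\|$. The process $u\mapsto B_u$ is a Wiener process in $E_{N-1}$. By scaling and Fernique's theorem,
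\begin{equation}\label{eq:fernique}
\P\big(\diam B(I)>x\sqrt{|I|}\big)\le Ce^{-cx^2}
\end{equation}
for every interval $I$. Consequently
\begin{equation}\label{eq:G12}
\P(\text{(G1) or (G2) fails})\le C\beta^{-1}e^{-c\delta^2/\beta}+Ce^{-c\omega^2/\epsilon}.
\end{equation}

\subsection{Dimension at least eight}

Let $\dim H\ge8$, and extend $B$ to a two-sided Wiener process. Let $m_u=\int B_u(v)\,dv$ be the mean of $B_u$, with $m=B$ if $N=1$. The mean is invariant and $1$-Lipschitz, so by \eqref{eq:quot} every $\rho$-loop of $\gamma$ is a $\rho$-loop of $m$. Moreover $m$ is a Wiener process in $H$ whose covariance is a positive multiple of $Q$. Projecting onto eight eigenvectors of $Q$, we find
\begin{equation}\label{eq:ball}
\P(|m_u|\le x)\le Cx^8/u^4 .
\end{equation}

\begin{lemma}\label{lem:loops}
There is $C_0$ such that for all $\rho,\ell>0$ and every interval $I$ with $|I|\le4\ell$,
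\[
\P(\text{some $\rho$-loop of $m$ of length at least $\ell$ meets $I$})\le C_0\,\rho^4/\ell^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\rho^2\le\ell/4$. It suffices to treat loops with length in $[\ell,2\ell]$, as we can then replace $\ell$ by $2^k\ell$ and sum over $k\ge0$. These loops lie in a fixed interval of length $8\ell$, which we cover by at most $C\ell/\rho^2$ intervals of length $\rho^2$. The ends of a loop lie in two of them, say $I_1$ and $I_2$, which are separated by a gap of length at least $\ell/2$. The increment of $m$ over this gap then has norm at most $\rho+\diam m(I_1)+\diam m(I_2)$. For fixed $I_1,I_2$ the increment is independent of this bound, so by \eqref{eq:ball} and \eqref{eq:fernique} the event has probability at most $C\rho^8/\ell^4$. There are at most $C\ell^2/\rho^4$ pairs $I_1,I_2$.
\end{proof}

In dimension eight we need (G3) with $R$ a constant multiple of $\delta$. A fixed time $u$ does not achieve this with high probability, so we select $u$ depending on the path.

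\begin{lemma}\label{lem:tight}
There are $K_0\ge1$ and $C$ such that for all $\delta>0$ and $0<\epsilon\le\epsilon_0$, condition \textup{(G3)} with $R=K_0\delta$ fails with probability at most $C\delta^4/\epsilon^2$.
\end{lemma}

\begin{proof}
We look for $u\in[a,a+\epsilon]$ such that $\|B_s-B_u\|\le K_0\delta$ for every $4\delta$-loop $[s,t]\ni u$ of $m$. By scaling and stationarity of increments we may take $\delta=1$ and $a=0$, with $\epsilon>0$ now arbitrary.

Put $\ell_0=32\sqrt{C_0}$ and $\ell_k=4^k\ell_0$. Call $u\in\ell_0\mathbb Z$ \emph{$k$-tight} if the requirement holds for all loops of length at most $\ell_k$. Let $p_k$ be the probability that $[0,\ell_k]$ contains no $k$-tight point. This event depends only on the increments of $B$ on $[-\ell_k,2\ell_k]$, so it is independent of the corresponding event for $[3\ell_k,4\ell_k]$. Unless a $4$-loop of length at least $\ell_k$ meets $[0,4\ell_k]$, every $k$-tight point of this interval satisfies the requirement for loops of all lengths. Lemma~\ref{lem:loops} thus gives
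\[
p_{k+1}\le p_k^2+C_0\ell_k^{-2}.
\]
Choose $K_0$ so large that $p_0\le\P(\diam B([-\ell_0,0])>K_0)\le1/32=32C_0\ell_0^{-2}$. If $p_k\le32C_0\ell_k^{-2}$, then $p_k^2\le C_0\ell_k^{-2}$, and hence $p_{k+1}\le2C_0\ell_k^{-2}=32C_0\ell_{k+1}^{-2}$. So this bound holds for every $k$.

For $\ell_k\le\epsilon<\ell_{k+1}$, the probability that there is no suitable $u$ is at most $p_k+C_0\ell_k^{-2}\le C\epsilon^{-2}$. For $\epsilon<\ell_0$ the claim holds once $C\ge\ell_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut} for $\dim H\ge8$]
Fix an integer $i_0$ with $2^{-2i_0/3}\le\epsilon_0$ and a large constant $K\ge K_0^2$. For $j\ge2$ and $n\ge j+i_0$ put $x=2^{j-n}$ and
\[
\beta=\frac{2^{-n}}{K\sqrt n},\quad\delta^2=K\sqrt n\,2^{-n},\quad R=K_0\delta,\quad\epsilon=\max\big(x,\,x^{2/3}n^{-1/3}\big),\quad\omega=K\sqrt{n\epsilon}.
\]
Since $2^{-n}\le\epsilon\le x^{2/3}$, these parameters are admissible in Definition~\ref{def:good}. They satisfy
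\[
\beta\delta^2=4^{-n},\qquad\delta^2/\beta=\omega^2/\epsilon=K^2n,\qquad\epsilon\min(1,\omega)\le Kx .
\]
Let $A_j$ be the set of paths of $B$ for which $\gamma$ is good for every $n\ge j+i_0$.

To check \eqref{eq:hajlasz}, let $X,X'\in A_j$ and $w=\W_2(\lawad(X),\lawad(X'))$. If $w>2^{-j-i_0}$, it suffices to use $0\le F_{a,g}\le1$. Otherwise Lemma~\ref{lem:det} gives
\[
|F_{a,g}(X)-F_{a,g}(X')|\le C2^{j-n}
\]
for every $n\ge j+i_0$ with $w\le2^{-n}$. We take the largest such $n$, or let $n\to\infty$ if $w=0$.

It remains to bound $\WW(A_j^c)$. If $K$ is large enough, the right-hand side of \eqref{eq:G12} is at most $C4^{-n}$. By Lemmas~\ref{lem:loops} and~\ref{lem:tight}, the probability that (G3) or (G4) fails is at most
\[
C\delta^4/\epsilon^2=CK^2\,4^{-j}\,n\min\big(1,(nx)^{2/3}\big).
\]
Here, for the first part of (G4), we cover $[0,1]$ by finitely many intervals of length $1-a$. Writing $n=j+i$, we obtain
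\[
\WW(A_j^c)\le C4^{-j}\Big(1+\sum_{0\le i\le\log_2j}(j+i)+\sum_{i>\log_2j}(j+i)^{5/3}2^{-2i/3}\Big)\le C4^{-j}j\log j .
\]
Lemma~\ref{lem:trunc} completes the proof.
\end{proof}

\subsection{Iterated spaces in arbitrary dimension}

For $N\ge2$ the curve $\gamma$ moves in an infinite dimensional space even if $H=\R$. Lemma~\ref{lem:smallball} expresses this by a small ball estimate with arbitrarily large exponent. We can therefore afford polynomial losses and take $u=a$ in (G3).

\begin{proof}[Proof of Theorem~\ref{thm:cut} for $N\ge2$]
Put $\kappa=2^{n/13}$ and
\[
\beta=2^{-n},\quad\delta^2=\kappa\beta,\quad\ell=\kappa^2\beta,\quad R^2=\kappa^3\beta,\quad\epsilon=\kappa^4\beta,\quad\omega^2=\kappa^5\beta .
\]
Choose $i_0$ such that $\epsilon\le\epsilon_0$ for $n\ge i_0$. Let $A_j$ again be the set of paths for which $\gamma$ is good for every $n\ge j+i_0$. We have $\beta\delta^2\ge4^{-n}$ and $\epsilon\omega=2^{-n}$, so Lemma~\ref{lem:det} yields \eqref{eq:hajlasz} as before.

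By \eqref{eq:fernique} and \eqref{eq:G12}, conditions (G1), (G2) and the bound $\diam\gamma([a-\ell,a])\le R$ hold outside an event of probability $C2^ne^{-c\kappa}$. Suppose that they hold and that $\gamma$ is not good. Then there is a $4\delta$-loop of length at least $\ell=\kappa\delta^2$, or a $6R$-loop of length at least $\epsilon=\kappa R^2$, whose right end is at least $\epsilon_0$. Enlarge it to the smallest interval with ends in $\beta\mathbb Z$. By (G1) we obtain a $6\delta$-loop or an $8R$-loop, respectively. There are at most $C4^n$ such intervals. By Lemma~\ref{lem:smallball} with $k=104$, this event has probability at most $C4^n\kappa^{-52}=C4^{-n}$. Summing over $n$ gives $\WW(A_j^c)\le C4^{-j}$, and Lemma~\ref{lem:trunc} applies.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:intro}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
By Proposition~\ref{prop:lift} we have to show $\A_N=\D_N$. We use induction on $N$. For $N=0$, with $\WW_0$ the centred Gaussian law of covariance $Q$, every function is invariant and there is nothing to prove.

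Assume $\A_{N-1}=\D_{N-1}$ and fix $0<a<a'<1$. For a function $\Psi$ on $E_{N-1}$ put
\[
T\Psi(X)=\int_a^{a'}\sqrt u\;\Psi(X_u/\sqrt u)\,du .
\]
Since $B_u/\sqrt u\sim\WW_{N-1}$, the map $T:L_2(\WW_{N-1})\to L_2(\WW_N)$ is a contraction. If $\Psi$ is cylindrical, then $(\nabla T\Psi(X))_u=1_{[a,a']}(u)\nabla\Psi(X_u/\sqrt u)$. By density, $T$ is also a contraction from $\D_{N-1}$ to $\D_N$.

Let $\Psi$ be bounded, invariant and Lipschitz. So is $Y\mapsto c\,\Psi(Y/c)$ for every $c>0$. If we replace both occurrences of $\sqrt u$ in $T\Psi$ by $\sqrt{\lceil nu\rceil/n}$, we therefore get a linear combination of the functions in Theorem~\ref{thm:cut}. These approximations are uniformly Lipschitz and converge pointwise, so $T\Psi\in\A_N$ by \eqref{eq:weak}. Hence $T$ maps $\A_{N-1}=\D_{N-1}$ into $\A_N$.

Taking $\Psi=\langle\cdot,h\rangle$ with $h\in E_{N-1}$, we see that $\A_N$ contains $\langle\cdot,1_{[a,a']}\otimes h\rangle$. The vectors $1_{[a,a']}\otimes h$ span a dense subspace of $E_N$, so $\A_N$ contains all continuous linear functionals. It then contains all cylindrical functions, and these are dense in $\D_N$.
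\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (D3), the string has spectral gap $\sigma_0=\pi^2/(4\|Q\|)$. The corresponding eigenfunctions are
\[
G_e(X)=\int_0^1\sin(\pi u/2)\,\langle X_u,e\rangle\,du,\qquad Qe=\|Q\|e,\ e\ne0 .
\]
If $\dim H\ge8$, Theorem~\ref{thm:iso} shows that the lift is a unitary map $L_2(\Lambda)\to L_2(\WW)$ which identifies the two Dirichlet forms. It therefore intertwines the two semigroups. As it also preserves products, $(M_t)$ and $((U_t)_\#\lambda)$ have the same finite dimensional distributions, and the gap is $\sigma_0$.

Let $\dim H\le7$. By Proposition~\ref{prop:lift}, the spectral gap $\sigma$ of $\Ch$ is the infimum of $\int\|\nabla F\|^2d\WW$ over all $F\in\A$ with mean $0$ and variance $1$. It is attained because $\D$ embeds compactly into $L_2(\WW)$. Thus $\sigma\ge\sigma_0$, with equality only if $\A$ contains some $G_e$. But $G_e$ is Lipschitz and not invariant, so $\sigma>\sigma_0$ by Theorem~\ref{thm:rigid}.

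Now let $\phi(\mu)=\int\langle x,e\rangle\,d\mu(x)$ with $e$ as above. This function has mean zero, and its lift is not orthogonal to $G_e$. By the spectral theorem,
\[
\E[\phi(M_0)\phi(M_t)]\le Ce^{-\sigma t},\qquad\E[\overline\phi(U_0)\overline\phi(U_t)]\ge ce^{-\sigma_0t}.
\]
Hence the two processes differ.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $\dim H\ge4$ the path $B$ is a.s.\ injective \cite{DEK50}. An injective continuous path starting at $0$ is determined by its occupation measure: the support is an arc with endpoint $0$, and the mass along this arc gives the parametrization. By the Lusin--Souslin theorem, the lift maps $L_2(\Lambda)$ onto $L_2(\WW)$. So $((U_t)_\#\lambda)$ is a reversible Markov process, and its Dirichlet form is $\int\|\nabla\overline\phi\|^2d\WW$ with domain $\{\phi:\overline\phi\in\D\}$. This form extends $\Ch$ by Proposition~\ref{prop:lift}. The processes differ by Theorem~\ref{thm:main}.
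\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:StL}]
We use the theorem of Hino--Ram\'irez \cite[Theorem 1.1]{HR03}, which applies to every local conservative symmetric Dirichlet form on a probability space. In our normalization it states that for sets $A,A'$ of positive measure the limit in (4) exists and equals $-\dd_{\Ch}(A,A')^2$, where
\[
\dd_{\Ch}(A,A')=\sup\Big\{\essinf_{A'}\phi-\esssup_A\phi:\ \phi\in H^{1,2}(\Lambda)\text{ bounded},\ |D\phi|\le1\Big\}.
\]

(1) implies (2): If $|D\phi|\le1$, then by Proposition~\ref{prop:lift} and (D2) the lift $\overline\phi\in\A$ has a $1$-Lipschitz version. By Theorem~\ref{thm:rigid}, this version is the lift of a $1$-Lipschitz function.

(2) implies (3) and (4): The first implication is clear. Under (2), the supremum above runs over the bounded $1$-Lipschitz functions, so $\dd_{\Ch}(A,A')\le\W_2(A,A')$. Equality is attained by the distance to the support of $\Lambda|_A$, truncated at $\W_2(A,A')$.

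It remains to show that (3) and (4) fail if (1) fails. Choose a $1$-Lipschitz function $g:\Pc_2^{N-1}(H)\to[0,1]$ and $Y,Y'\in E_{N-1}$ with $\overline g(Y)<\overline g(Y')$. Put $F=F_{1/2,g}$. By Theorem~\ref{thm:cut} and Proposition~\ref{prop:lift}, $F=\overline\phi$ a.s.\ for some bounded $\phi\in H^{1,2}(\Lambda)$ with $|D\phi|\le1$. Let $X_u=Y$ for $u<1/2$ and $X_u=Y'$ otherwise, and define $X'$ by exchanging $Y$ and $Y'$. Then
\[
\lawad(X)=\lawad(X'),\qquad F(X)<F(X').
\]
If $\phi$ had a continuous version, its lift would equal $F$ everywhere, because $\WW$ has full support. This is impossible, so (3) fails.

Next choose $F(X)<z<z'<F(X')$ and put $A=\{\phi<z\}$ and $A'=\{\phi>z'\}$. Small balls around $X$ and $X'$ have positive measure, and up to null sets $\lawad$ maps them into $A$ and $A'$, respectively. Hence both sets have positive measure and $\W_2(A,A')=0$. On the other hand $\dd_{\Ch}(A,A')\ge z'-z>0$, so (4) fails.
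\end{proof}

\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem:smooth}
The bounded invariant Lipschitz functions which are Fr\'echet differentiable are dense in $\A$.
\end{lemma}

\begin{proof}
Let $V$ be the closure of these functions in $\D$, and let $F$ be bounded, invariant and $L$-Lipschitz. We have to show $F\in V$.

Fix $n$ and take independent uniform random variables $\zeta_{i_1},\zeta_{i_1i_2},\dots,\zeta_{i_1\dots i_N}$ with indices in $\{1,\dots,n\}$. For $X\in E_N$, let $X^{(n)}\in E_N$ be the random step function which equals $X(\zeta_{i_1},\dots,\zeta_{i_1\dots i_N})$ on the cube $\prod_k[\frac{i_k-1}n,\frac{i_k}n)$. The map $X\mapsto X^{(n)}$ is linear and $\E\|X^{(n)}\|^2=\|X\|^2$. The $n$ slices of $X^{(n)}$ in the first variable are independent copies of $(X_\zeta)^{(n)}$, with $\zeta$ uniform. By induction on $N$, the law of $X^{(n)}$ thus depends only on $\lawad(X)$. Moreover,
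\begin{equation}\label{eq:LLN}
\E\,\W_2^2\big(\lawad(X^{(n)}),\lawad(X)\big)\to0\qquad(n\to\infty).
\end{equation}
Indeed, the empirical measure $\frac1n\sum_i\delta_{\lawad(X_{\zeta_i})}$ converges to $\lawad(X)$ in mean square. Its mean square distance to $\lawad(X^{(n)})$ is at most $\int\E\,\W_2^2(\lawad((X_u)^{(n)}),\lawad(X_u))\,du$. This tends to zero by the induction hypothesis and dominated convergence.

Projecting onto finitely many coordinates and mollifying, we find uniformly bounded $L$-Lipschitz cylindrical functions $F_m$ which converge to $F$ pointwise. The function $X\mapsto\E F_m(X^{(n)})$ is bounded, invariant and $L$-Lipschitz. It is Fr\'echet differentiable because $F_m$ has bounded second derivative. So it belongs to $V$. We let $m\to\infty$ and then $n\to\infty$, and conclude from \eqref{eq:weak} and \eqref{eq:LLN} that $F\in V$.
\end{proof}

\begin{lemma}\label{lem:smallball}
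Let $N\ge2$, $k\ge1$ and $t_0>0$. There is $C$ such that for all $\rho>0$ and $0\le s<t\le1$ with $t\ge t_0$,
\[
\P\big(\W_2(\lawad(B_s),\lawad(B_t))\le\rho\big)\le C\Big(\frac{\rho^2}{t-s}\Big)^{k/2}.
\]
\end{lemma}

\begin{proof}
Fix $e\in H$ with $\langle Qe,e\rangle=1$. Then $b_u(v)=\langle B_u(v),e\rangle$ is a standard real Brownian sheet. For $i=1,\dots,k$ the functions
\[
\Phi_i(Y)=\frac1i\int_{[0,1]^{N-1}}\sin\big(i\langle Y(v),e\rangle\big)\,dv
\]
are invariant and Lipschitz on $E_{N-1}$. By \eqref{eq:quot} it is enough to show that the random vector
\[
Z=\big(\Phi(B_t)-\Phi(B_s)\big)/\sqrt{t-s}
\]
has a density on $\R^k$ which is bounded uniformly in $s,t$. We apply the following standard result \cite[Propositions 2.1.4 and 2.1.5]{Nu06}. If $Z$ is smooth in the sense of Malliavin and its Malliavin matrix $\Gamma$ satisfies $(\det\Gamma)^{-1}\in\bigcap_{p<\infty}L_p$, then $Z$ has a density. This density is bounded in terms of finitely many Malliavin--Sobolev norms of $Z$ and moments of $(\det\Gamma)^{-1}$.

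The representation
\[
Z_i=\int_0^1\!\!\int\cos\Big(i\big((1-\tau)b_s(v)+\tau b_t(v)\big)\Big)\,\frac{b_t(v)-b_s(v)}{\sqrt{t-s}}\,dv\,d\tau
\]
shows that all Malliavin--Sobolev norms of $Z$ are bounded uniformly in $s,t$. To estimate $\Gamma$, let $z\in\R^k$ be a unit vector and put
\[
p(x)=\sum_{i=1}^kz_i\cos(ix),\qquad\psi=p\circ b_t,\qquad\Psi(y)=\int_{\{v\ge y\}}\psi(v)\,dv,
\]
where $v\ge y$ is meant coordinatewise. For $s<r\le t$, the derivative of $z\cdot Z$ with respect to the white noise of $b$ at $(r,y)$ is $\Psi(y)/\sqrt{t-s}$. Hence $z^\top\Gamma z\ge\|\Psi\|_2^2$.

Let $\alpha=\min(1,\sup|b_t|)$, and let $L$ be one plus the $\frac14$-H\"older constant of $b_t$. Since $b_t\sim\sqrt t\,b_1$ and $b_1(\cdot,1,\dots,1)$ is a Brownian motion, $L$ and $1/\alpha$ have moments of all orders, uniformly in $t\in[t_0,1]$. In the rest of the proof, constants do not depend on $z$.

The numbers $p^{(2j)}(0)=(-1)^j\sum_iz_ii^{2j}$, $0\le j<k$, are obtained from $z$ by an invertible matrix of Vandermonde type. So the largest of their moduli is at least $c$. Taylor's formula and the equivalence of norms on polynomials of degree at most $2k-2$ give
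\[
\sup_{[0,x]}|p|\ge cx^{2k-2}-Cx^{2k},\qquad0<x\le1 .
\]
The left-hand side increases with $x$, so it is at least $cx^{2k}$ for all $x\le1$. As $p$ is even and $b_t(0)=0$, we obtain $\sup|\psi|\ge c\alpha^{2k}$.

Consequently there is a cube in $[0,1]^{N-1}$ of side $h=c(\alpha^{2k}/L)^4$ on which $\psi$ has constant sign and $|\psi|\ge c\alpha^{2k}$. Let $\chi\ge0$ be a fixed smooth bump function, rescaled to have support in the interior of this cube. By Fubini's theorem,
\[
c\,\alpha^{2k}h^{N-1}\le\Big|\int\psi\chi\Big|=\Big|\int\Psi\,\partial_1\cdots\partial_{N-1}\chi\Big|\le C\|\Psi\|_2\,h^{-(N-1)/2}.
\]
Thus the least eigenvalue of $\Gamma$ is at least $c\alpha^{4k}h^{3(N-1)}$. Its reciprocal has moments of all orders, uniformly in $s,t$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF84} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86, 1984.

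\bibitem{AGS14} L.~Ambrosio, N.~Gigli and G.~Savar\'e. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. \emph{Invent. Math.} 195, 2014.

\bibitem{BPS} M.~Beiglb\"ock, G.~Pammer and S.~Schrott. A Brenier theorem for measures on $(\Pc_2(\ldots\Pc_2(H)\ldots),\W_2)$ and applications to adapted transport. arXiv:2509.03506.

\bibitem{Ch99} J.~Cheeger. Differentiability of Lipschitz functions on metric measure spaces. \emph{Geom. Funct. Anal.} 9, 1999.

\bibitem{DP06} G.~Da Prato. \emph{An Introduction to Infinite-Dimensional Analysis}. Springer, 2006.

\bibitem{DH} F.~Delarue and W.~Hammersley. Rearranged stochastic heat equation. arXiv:2210.01239.

\bibitem{DS24} L.~Dello Schiavo. Massive particle systems, Wasserstein Brownian motions, and the Dean--Kawasaki equation. arXiv:2411.14936.

\bibitem{DEK50} A.~Dvoretzky, P.~Erd\H{o}s and S.~Kakutani. Double points of paths of Brownian motion in $n$-space. \emph{Acta Sci. Math. Szeged} 12, 1950.

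\bibitem{FSS23} M.~Fornasier, G.~Savar\'e and G.~E.~Sodini. Density of subalgebras of Lipschitz functions in metric Sobolev spaces and applications to Wasserstein Sobolev spaces. \emph{J. Funct. Anal.} 285, 2023.

\bibitem{Fu83} T.~Funaki. Random motion of strings and related stochastic evolution equations. \emph{Nagoya Math. J.} 89, 1983.

\bibitem{Go08} J.-B.~Gou\'er\'e. Subcritical regimes in the Poisson Boolean model of continuum percolation. \emph{Ann. Probab.} 36, 2008.

\bibitem{Ha96} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5, 1996.

\bibitem{HR03} M.~Hino and J.~A.~Ram\'irez. Small-time Gaussian behavior of symmetric diffusion semigroups. \emph{Ann. Probab.} 31, 2003.

\bibitem{MT02} C.~Mueller and R.~Tribe. Hitting properties of a random string. \emph{Electron. J. Probab.} 7, no.~10, 2002.

\bibitem{Nu06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

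\bibitem{PS25} A.~Pinzi and G.~Savar\'e. Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem. arXiv:2509.01768.

\bibitem{RW24} P.~Ren and F.-Y.~Wang. Ornstein--Uhlenbeck type processes on Wasserstein spaces. \emph{Stochastic Process. Appl.} 172, 2024.

\bibitem{vRS09} M.-K.~von Renesse and K.-T.~Sturm. Entropic measure and Wasserstein diffusion. \emph{Ann. Probab.} 37, 2009.

\bibitem{St24} K.-T.~Sturm. Wasserstein diffusion on multidimensional spaces. arXiv:2401.12721.

\bibitem{Zh13} V.~V.~Zhikov. Density of smooth functions in weighted Sobolev spaces. \emph{Dokl. Math.} 88, 2013.

\end{thebibliography}

\end{document}
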